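# Exact Limits of Time-Invariant Decentralized Frequency Control through Multi-Terminal HVDC Transmission Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately asynchronous AC areas can share frequency reserves in steady state through a multi-terminal HVDC grid, without communication. We optimize over all time-invariant, finite-dimensional, locally Lipschitz controllers that measure the local frequency and DC voltage and meet mild boundedness and non-triviality conditions. The answer is governed by the largest four-terminal transfer resistance $\tau$ of the DC grid. Consider the standard linearized model, disturbances that would shift an isolated area's frequency by at most $\Omega$, and a voltage margin $e^V$ that exceeds the ohmic drop of one such disturbance. The least achievable frequency mismatch per unit of exchanged power is then exactly $\tau\Omega/e^V$, and a globally stabilizing first-order linear controller attains it. In particular, exact sharing is possible if and only if the grid is electrically a star. We also find the sharp asymptotics of the worst-case sharing error for large voltage margins. The star criterion extends to the lossy model under explicit conditions on the margin and the scheduled flows.

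## I. Introduction

Multi-terminal HVDC (MTDC) grids are built to move bulk power, but their fast converters also let asynchronous AC areas pool their primary frequency reserves. Within one AC area, the common frequency tells every generator how much to contribute. Across a DC grid the voltage must carry this information, and it does so imperfectly, because the reserve transfers themselves cause voltage drops. Communication removes this difficulty, but exposes primary control to delays and outages.

In [1], decentralized frequency and voltage feedback is used to share reserves between identical areas. In [2], which is our starting point, such a controller is shown to be stable for all positive gains, and its static errors are bounded from above. The authors expect that removing these errors will require communication, and they develop communication-based controllers in [3]. In [4], a decentralized controller is shown to approach optimal sharing as the line resistances tend to zero. A deadband controller is studied in [5], and a droop law combining frequency, voltage and current on meshed grids in [6]. Compensating cable drops by virtual negative resistances is a known technique in DC microgrids, see, e.g., [7]. In [8], [9], the converters instead signal to each other by perturbing the DC voltage.

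Each of these works analyzes a particular design. We know of no result that identifies the grids on which communication is needed, or the best accuracy available without it. Optimizing over linear controllers would not settle this. The common voltage level is a channel between the converters, and such channels can make nonlinear decentralized control strictly better [10].

We settle both questions for the admissible controllers of Section III, which are time-invariant but may be nonlinear, dynamic and multistable.

- In the linearized model, with a voltage margin above one ohmic drop, we find the exact trade-off between voltage deviation and frequency mismatch per exchanged power (Theorem 2). Exact sharing is possible on every three-terminal grid, including that of [2]. It is impossible on every ring or chain with four or more terminals.
- Linear controllers remain optimal for any other choice of norms, if the margin is large enough (Theorem 3).
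- For the worst-case sharing error used in [2], we find the optimum to leading order as the margin grows (Theorem 4).
- The criterion for exact sharing survives line losses, for a suitable margin and moderate scheduled flows (Theorem 5).

The lower bounds splice together equilibria that look alike locally, an idea familiar from mechanism design [11] and distributed computing [12]. The new step is a degree-theoretic averaging lemma, which extracts a static line-drop compensation from an arbitrary admissible controller.

Sections II and III give the notation and the problem. Section IV constructs the controllers, and Section V proves their optimality. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

Let $L$ be the conductance Laplacian of a connected grid with $n\ge3$ terminals, and let $Z$ be its pseudoinverse. Purely resistive junctions are eliminated by Kron reduction [13]. Let $\mathbf e_i$ be the unit vectors, $\mathbf 1$ the vector of ones, and $\mathcal H=\{I:\mathbf 1^TI=0\}$. The effective resistances are $R_{ij}=(\mathbf e_i-\mathbf e_j)^TZ(\mathbf e_i-\mathbf e_j)$, and the largest is $R_{\max}$. Define

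$$\tau=\max\,(\mathbf e_i-\mathbf e_j)^TZ(\mathbf e_p-\mathbf e_q)=\tfrac12\max\,(R_{iq}+R_{jp}-R_{ip}-R_{jq}),\tag{1}$$

where $i,j,p,q$ are distinct, and set $\tau=0$ if $n=3$. This is the largest voltage that a unit transfer induces between two *idle* terminals, as in an unbalanced Wheatstone bridge. The grid is *electrically a star* if $R_{ij}=r_i+r_j$ for all $i\ne j$ and some $r_i\ge0$.

Write $\operatorname{sp}(x)=\max_ix_i-\min_ix_i$ and $\operatorname{ex}(I)=\frac12\sum_i|I_i|$. A *mismatch measure* is a seminorm $\nu$ on $\mathbb R^n$ with kernel $\mathbb R\mathbf 1$. Any two are equivalent. Scalar functions act on vectors entrywise, and $G(I)$ always denotes a separable map $(G_1(I_1),\dots,G_n(I_n))$.

We use the standard properties of the Brouwer degree [14] and the following fact. If a locally Lipschitz vector field $X$ on $\mathbb R^N$ has a compact, invariant, globally asymptotically stable set, then its degree on every large ball is $(-1)^N$. Indeed, there is a smooth, radially unbounded $U$ with $\nabla U^TX<0$ outside that set [15]. Hence $X$ is homotopic to $-\nabla U$ on large spheres, and the gradient of such a function has degree one [16].

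## III. Model and problem setup

We use the model of [2], in per-unit deviations from the nominal operating point:

$$C_i\dot V_i=-(LV)_i+I_i,\qquad m_i\dot\omega_i=-k_i\omega_i+d_i-P_i.\tag{2}$$

Here $V_i$ is the DC voltage, $I_i$ the injected current, $P_i$ the injected power, $\omega_i$ the AC frequency and $d_i$ a constant power disturbance. The capacitances $C_i$, inertias $m_i$ and generator droop gains $k_i$ are positive and given. With scheduled currents $I^{\rm nom}=LV^{\rm ref}$, the exact converter relation is

$$P_i=(V_i^{\rm ref}+V_i)I_i+I_i^{\rm nom}V_i.\tag{3}$$

Unless stated otherwise, we follow [2] and use the linear approximation

$$P_i=I_i.\tag{4}$$

The disturbances range over the box $D=\{d:|d_i|\le k_i\Omega\}$, where $\Omega>0$. A *decentralized controller* has the form

$$\dot z_i=f_i(z_i,\omega_i,V_i),\qquad I_i=h_i(z_i,\omega_i,V_i),\tag{5}$$

where $z_i$ has any finite dimension and $f_i,h_i$ are locally Lipschitz. It may be designed with full knowledge of the system parameters. We write the closed loop as $\dot x=X(x,d)$, with $x=(\omega,V,z)$. An *equilibrium* is a pair $(x,d)$ with $d\in D$ and $X(x,d)=0$. It satisfies

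$$I=LV,\qquad k_i\omega_i=d_i-P_i.\tag{6}$$

A controller is *admissible* if it satisfies the next two assumptions.

**Assumption 1.** The set of equilibria is bounded. For $d=0$, the closed loop has a compact, invariant, globally asymptotically stable set.

**Assumption 2.** At every equilibrium with $d\in\partial D$ and $\mathbf 1^Td=0$, some area has $d_iI_i>0$.

**Remark 1.** Assumption 2 asks that at least one area is helped when large disturbances cancel. Under (4), it holds whenever $\operatorname{sp}(\omega)\le\Omega$ at all equilibria. Indeed, if it fails at an equilibrium with, say, $d_p=k_p\Omega$, then $\omega_p\ge\Omega$, while an area with $d_q<0$ has $\omega_q<0$.

Reserves are shared exactly in proportion to the $k_i$ when $\operatorname{sp}(\omega)=0$. Let $\bar\omega=k^T\omega/k^T\mathbf 1$, and fix a voltage margin $e^V>0$.

**Objective 1.** At every equilibrium, $\|V\|_\infty\le e^V$ and $\operatorname{sp}(\omega)\le\gamma\operatorname{ex}(I)$.

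**Objective 2.** At every equilibrium, $\|V\|_\infty\le e^V$ and $\nu(\omega)\le\epsilon$.

**Remark 2.** For equal droop gains and $\nu(\omega)=\max_ik_i|\omega_i-\bar\omega|$, Objective 2 is the sharing and voltage requirement of [2]. A frequency bound follows, since $|\bar\omega|\le\Omega$ by (4) and (6). Every equilibrium is a trajectory, so our lower bounds also apply when the objectives are imposed asymptotically on all trajectories.

## IV. Decentralized MTDC control

We first choose resistances $r_i$ that make the local signals $V_i-r_iI_i$ agree closely.

**Lemma 1.** *There is $r\in[0,R_{\max}]^n$ such that*

$$\operatorname{sp}\big((Z-\operatorname{diag}r)I\big)\le\tau\operatorname{ex}(I)\quad\text{for all }I\in\mathcal H.\tag{7}$$

*Moreover, $\tau=0$ if and only if the grid is electrically a star.*

*Proof.* Let $S=Z-\operatorname{diag}r$. The set $\{I\in\mathcal H:\operatorname{ex}(I)\le1\}$ is the convex hull of the vectors $\mathbf e_p-\mathbf e_q$. It therefore suffices to arrange that

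$$|S_{ip}-S_{iq}-S_{jp}+S_{jq}|\le\tau\qquad(i\ne j,\ p\ne q).\tag{8}$$

We fix the diagonal entries one at a time, keeping (8) true whenever its four entries are known. Initially this holds by (1).

When $r_i$ is fixed, the new conditions are $|r_i-b_{jq}|\le\tau$, where

$$b_{jq}=b_{qj}=Z_{ii}-Z_{ij}-Z_{iq}+S_{jq},$$

for all $j,q\ne i$ such that $S_{jq}$ is known. Two such numbers that share an index differ by at most $\tau$, by an instance of (8) that already holds. If $b_{jq}$ and $b_{j'q'}$ share no index, then $b_{jj'}$ is defined and shares one with each. So all these numbers lie within $2\tau$ of each other, and the feasible interval $[\max b-\tau,\ \min b+\tau]$ is nonempty.

For $j\ne q$, the maximum principle gives $b_{jq}=(\mathbf e_i-\mathbf e_q)^TZ(\mathbf e_i-\mathbf e_j)\in[0,R_{ij}]$. When $b_{jj}=R_{ij}-r_j$ is defined, it is at most $R_{\max}$ and at least $b_{jq}-\tau\ge-\tau$. Hence $r_i=\max\{0,\max b-\tau\}$ is feasible and lies in $[0,R_{\max}]$.

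If $\tau=0$, then (8) with $(p,q)=(i,j)$ gives $R_{ij}=r_i+r_j$. The converse follows from (1). ∎

The proposed controller is

$$I_i=K_i(a\omega_i-V_i)+z_i,\qquad T_i\dot z_i=-z_i+(1+K_ir_i)I_i.\tag{9}$$

For $r_i=-1/K_i$, the state $z_i$ decays to zero and (9) reduces to the controller of [2].

**Theorem 1.** *Assume (4), and let $a>0$, $K_i>0$, $T_i\ge m_i/k_i$ and $r_i<a/k_i$. On every connected grid, the closed loop with (9) is globally exponentially stable, and (9) is admissible. Its equilibria satisfy*

$$\|V\|_\infty\le a\Omega,\qquad a\omega-(Z-\operatorname{diag}r)I\in\mathbb R\mathbf 1.\tag{10}$$

*Proof.* Suppose that the closed loop has an eigenvalue $s$ with $\operatorname{Re}s\ge0$. Eliminating $\omega_i$ and $z_i$ from the eigenvector equations gives $V_i=-\zeta_i(s)I_i$, where

$$\zeta_i(s)=\frac{a}{m_is+k_i}+\frac{T_is/K_i-r_i}{1+T_is}.$$

Since $T_i\ge m_i/k_i$, for real $\xi$ we have

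$$\operatorname{Re}\zeta_i(\mathrm j\xi)\ge\frac{a/k_i-r_i+T_i^2\xi^2/K_i}{1+T_i^2\xi^2}>0.$$

The function $\zeta_i$ has no poles in the closed right half plane and tends to $1/K_i$ at infinity. Hence $\operatorname{Re}\zeta_i(s)>0$. The voltage equation gives

$$V^*LV+\sum_i\big(sC_i+1/\zeta_i(s)\big)|V_i|^2=0.$$

Taking real parts yields $V=0$. Then $I$, $\omega$ and $z$ vanish too, a contradiction. This proves stability and Assumption 1.

At an equilibrium,

$$V_i=a\omega_i+r_iI_i=ad_i/k_i-(a/k_i-r_i)I_i.$$

The first equality gives the second part of (10). A terminal of highest voltage has $I_i\ge0$, and hence $V_i\le a\Omega$. The lowest voltage is treated symmetrically. Finally,

$$a\sum_id_iI_i/k_i=V^TLV+\sum_i(a/k_i-r_i)I_i^2.$$

This is positive unless $I=0$. In that case $d$ is a multiple of $k$, so $\mathbf 1^Td=0$ forces $d=0$. Thus Assumption 2 holds. ∎

Nonlinear steady-state laws will be realized with a standard disturbance observer.

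**Lemma 2.** *Let each $\psi_i(d_i,V_i)$ be locally Lipschitz, and globally Lipschitz in $d_i$ uniformly in $V_i$. For $|d_i|\le k_i\Omega$, let it decrease in $V_i$ with slope at most $-c_1<0$. Under either (3) or (4), the controller*

$$\hat d_i=z_i+m_i\omega_i,\qquad\dot z_i=k_i\omega_i+P_i-\hat d_i,\qquad I_i=\psi_i(\hat d_i,V_i)\tag{11}$$

*satisfies Assumption 1. For each $d\in D$ it has a globally asymptotically stable equilibrium, at which $I_i=\psi_i(d_i,V_i)$.*

*Proof.* By (2), $\dot{\hat d}=d-\hat d$. The map $V\mapsto LV-\psi(d,V)$ is strongly monotone. It thus has a unique zero $V^0$, and $c_1\|V^0\|_2\le\|\psi(d,0)\|_2$. For some $c_2$,

$$\frac{\mathrm d}{\mathrm dt}\sum_i\frac{C_i}2(V_i-V_i^0)^2\le-c_1\|V-V^0\|_2^2+c_2\|V-V^0\|_2\|\hat d-d\|_2.$$

So the $(\hat d,V)$ subsystem is globally exponentially stable. The frequency is a stable linear filter of a continuous function of $(\hat d,V)$, and the claims follow. ∎

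## V. Equilibrium analysis

An idle terminal cannot tell whether its voltage has moved because of a system-wide imbalance or because of a transfer between other areas. The next lemma makes this quantitative for every admissible controller.

For an interval $W$, let $\mu(W)$ be the Lebesgue measure of the set of $c\in\mathbb R$ such that some equilibrium has voltage $c\mathbf 1$, and every such equilibrium has $\bar\omega\in\operatorname{int}W$. This set is a difference of compact sets. If $\|V\|_\infty\le e^V$ at all equilibria, then for intervals with disjoint interiors,

$$\sum_W\mu(W)\le2e^V.\tag{12}$$

**Lemma 3.** *Assume (3) or (4), and consider an admissible controller with $\|V\|_\infty\le e^V$ at all equilibria. Let $\mathcal I=\{I\in\mathcal H:I_i^-\le I_i\le I_i^+\}$, where $I_i^-\le0\le I_i^+$, and let $W=[t_-,t_+]$. Suppose that:*

1. *every equilibrium with $I\in\mathcal I$ has $\operatorname{sp}(\omega)\le\varepsilon$;*
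2. *no equilibrium with $d\in\partial D$ has $(I,\bar\omega)$ in $\mathcal I\times W$ or in $\{0\}\times\operatorname{conv}(W\cup\{0\})$;*
3. *$\varphi:\mathbb R\to[0,1]$ is continuous, equals $0$ on $(-\infty,t_-+4\varepsilon]$, and equals $1$ on $[t_+-4\varepsilon,\infty)$.*

*Then there are bounded Borel functions $G_i$ such that, for every $I\in\mathcal I$ and every mismatch measure $\nu$,*

$$\nu\big(ZI-G(I)\big)\le\mu(W)\,\max\nu\big(\varphi(\omega)\big).\tag{13}$$

*The maximum is over the equilibria with currents $I$, of which there is at least one.*

*Proof. Step 1: splicing.* Let $\mathcal T=\{V:LV\in\mathcal I\}$ and $y_i(V)=(V_i,(LV)_i)$. We call the level sets of $y_i$ in $\mathcal T$ the *$i$-fibers*. They are convex.

The equilibrium equations of area $i$ involve only $(\omega_i,z_i,d_i)$ and $y_i(V)$. Fix $V\in\mathcal T$. Suppose that for each $i$ we have an equilibrium whose voltage lies in the $i$-fiber of $V$. Taking $(\omega_i,z_i,d_i)$ from the $i$th of these produces an equilibrium with voltage $V$. Its disturbance lies in $D$ because $D$ is a box.

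Let $F_i(V)$ be the largest $\omega_i$ among the equilibria with voltage in the $i$-fiber of $V$, or $0$ if there are none. The set of equilibria is compact, so $F_i$ is a Borel function. It is constant on $i$-fibers. If $V\in\mathcal T$ is the voltage of an equilibrium with frequencies $\omega$, then:

- **(a)** $F(V)$ is the frequency vector of an equilibrium with voltage $V$. In particular, $\operatorname{sp}(F(V))\le\varepsilon$.
- **(b)** $|F_i(V)-\bar\omega|\le2\varepsilon$ for every $i$.

For (a), splice all areas. For (b), splice only area $i$. This gives $|F_i(V)-\omega_j|\le\varepsilon$ for $j\ne i$, and we also have $|\omega_j-\bar\omega|\le\varepsilon$.

*Step 2: an odd degree.* Let $B$ be a large open ball containing all equilibrium states. For $V\in\mathcal T$ and $t\in\mathbb R$, define on $\bar B\times D$ the map

$$\Psi_{V,t}(x',d)=\big(X(x',d),\ L(V'-V)+(\bar\omega'-t)k\big),$$

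where $x'=(\omega',V',z')$. Since $\mathbf 1^TL=0$, its zeros are the equilibria with $V'-V\in\mathbb R\mathbf 1$ and $\bar\omega'=t$. We claim that its degree on $B\times\operatorname{int}D$ is odd for $t\in W$.

By hypothesis 2, we can move first $V$ to $0$ and then $t$ to $0$ without meeting boundary zeros. Next, replace $\bar\omega'$ by $\bar d=\mathbf 1^Td/\mathbf 1^Tk$ through a linear homotopy. This leaves the zero set unchanged, because an equilibrium with $LV'=0$ has $\mathbf 1^TP=0$ and hence $\bar\omega'=\bar d$. Finally, deform the second component through

$$(1-\lambda)(LV'+\bar dk)+\lambda d,\qquad0\le\lambda\le1.$$

A zero satisfies $\mathbf 1^Td=0$ and $(1-\lambda)I'=-\lambda d$, where $I'=LV'$. So either $d=0$, or $d_iI_i'\le0$ for all $i$. By Assumption 2, $d\notin\partial D$. The final map $(X(x',d),d)$ has the degree of $X(\cdot,0)$, which is $\pm1$ by Assumption 1.

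*Step 3: the equilibria below $V$.* For $(V,t)\in\mathcal T\times W$, let $\sigma_t(V)\in\{0,1\}$ be the parity of the degree of $\Psi_{V,t}$ on

$$\{(x',d)\in B\times\operatorname{int}D:\ \mathbf 1^TV'<\mathbf 1^TV\}.$$

This is defined unless some equilibrium has voltage $V$ and mean frequency $t$. By homotopy invariance, it is locally constant in $(V,t)$ on the relatively open set where it is defined. Write $\sigma_\pm=\sigma_{t_\pm}$. Then:

- **(c)** If $V$ is not an equilibrium voltage, $\sigma_-(V)$ and $\sigma_+(V)$ are defined and equal.
- **(d)** Both equal $0$ if some $V_i<-e^V$, and both equal $1$ if some $V_i>e^V$.
- **(e)** If $F_i(V)>t_-+2\varepsilon$, then $\sigma_-$ is defined and constant on the $i$-fiber of $V$. The same holds for $\sigma_+$ if $F_i(V)<t_+-2\varepsilon$.

For (c), vary $t$. In (d), the region contains either none or all of the zeros, and Step 2 applies. Property (e) follows from (b) and the convexity of the fiber.

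*Step 4: a local signal.* On $\mathcal T$, define

$$H_i(V)=\sigma_-(V)\,\varphi(F_i(V))+\sigma_+(V)\,\big(1-\varphi(F_i(V))\big),$$

omitting a term when its weight is zero. By (e), $H_i$ is well defined and constant on $i$-fibers. Thus $H_i(V)=\eta_i(V_i,(LV)_i)$. The function $\eta_i$ is Borel, as one sees by restricting $LV$ to a segment of $\mathcal I$ on which the $i$th coordinate covers its whole range. By (d), $\eta_i(v,\cdot)$ is $0$ for $v<-e^V$ and $1$ for $v>e^V$. Put

$$G_i(I_i)=e^V-\int_{-e^V}^{e^V}\eta_i(v,I_i)\,\mathrm dv,$$

extended by zero outside the range of $I_i$. For $I\in\mathcal I$ and large $M$, a change of variables in each coordinate gives

$$\int_{-M}^MH(ZI+c\mathbf 1)\,\mathrm dc=M\mathbf 1+ZI-G(I).\tag{14}$$

Call $c$ *active* if $H(V)\notin\mathbb R\mathbf 1$ at $V=ZI+c\mathbf 1$. At an active $c$, the numbers $\varphi(F_i(V))$ are not all equal, and $\sigma_\pm(V)$ are both defined and different. By (c), $V$ is an equilibrium voltage. Moreover, $\nu(H(V))=\nu(\varphi(F(V)))$, which by (a) is at most the maximum in (13). In view of (14), it remains to show that the active set has measure at most $\mu(W)$.

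*Step 5: the active set.* Choose $i$ with $|I_i|$ minimal, then $l\ne i$ with $I_iI_l\le0$, and then $j\notin\{i,l\}$. The vector $I'=I_i(\mathbf e_i-\mathbf e_l)$ lies in $\mathcal I$. For an active $c$, define $V'$ by $LV'=I'$ and $V_i'=V_i$, and put $V''=V_j'\mathbf 1$. Then $V'$ lies in the $i$-fiber of $V$, and $V''$ lies in the $j$-fiber of $V'$.

Since the numbers $\varphi(F_1(V)),\dots,\varphi(F_n(V))$ are not all equal, (a) gives $F_i(V)\in(t_-+3\varepsilon,t_+-3\varepsilon)$. By (e), $\sigma_-(V')\ne\sigma_+(V')$, so $V'$ is an equilibrium voltage. Then (a) gives $F_j(V')\in(t_-+2\varepsilon,t_+-2\varepsilon)$. Applying (e) and (c) again shows that $V''$ is an equilibrium voltage. By (b), every equilibrium with voltage $V''$ has $\bar\omega\in\operatorname{int}W$.

For fixed $I$, the map $c\mapsto V_j'$ is a translation. It sends the active set into the set that defines $\mu(W)$, which completes the proof. ∎

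We can now state the main result. Let $k_{\min}$ and $k_{\max}$ be the extreme droop gains.

**Theorem 2.** *Assume (4).*

*(i) Let $e^V>R_{\max}k_{\max}\Omega$. An admissible controller satisfying Objective 1 exists if and only if*

$$\gamma\,e^V\ge\tau\,\Omega.\tag{15}$$

*In that case (9) is such a controller, with $a=e^V/\Omega$, $r$ from Lemma 1, and $K_i,T_i$ as in Theorem 1. In particular, exact sharing is achievable if and only if the grid is electrically a star.*

*(ii) Let $e^V,\bar I>0$ be arbitrary. Suppose that an admissible controller has $\|V\|_\infty\le e^V$ at all equilibria, and $\operatorname{sp}(\omega)\le\varepsilon$ at those with $\operatorname{ex}(I)\le\bar I$, where $\varepsilon\ge0$. Then*

$$\varepsilon\ge\frac{\tau\bar I\,(\Omega-\bar I/k_{\min})}{e^V+5\tau\bar I}.\tag{16}$$

**Remark 3.** The controller in (i) achieves $\varepsilon=\tau\bar I\Omega/e^V$ for all $\bar I$ at once. By (ii), a nonlinear controller tailored to one transfer size can improve on this by at most a relative amount $O(\bar I)$.

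*Proof.* We start with (ii), and may assume that the right side of (16) is positive. Let $i,j,p,q$ attain (1), and put $\mathcal I=\{s(\mathbf e_p-\mathbf e_q):|s|\le\bar I\}$. We show that

$$\tau\bar I\,(\Omega-\bar I/k_{\min}-5\varepsilon)\le e^V\varepsilon,\tag{17}$$

which rearranges to (16). This is trivial unless the bracket is positive. Take any $u>0$ smaller than the bracket, and let $W=[-u-4\varepsilon,u+4\varepsilon]$. By (6), an equilibrium with $(I,\bar\omega)\in\mathcal I\times W$ satisfies

$$|d_l|/k_l\le u+5\varepsilon+\bar I/k_{\min}<\Omega\quad\text{for all }l.$$

Thus Lemma 3 applies, with $\varphi$ rising linearly from $0$ to $1$ on $[-u,u]$. By (12) and (13),

$$\operatorname{sp}(ZI-G(I))\le e^V\varepsilon/u\quad\text{on }\mathcal I.$$

Terminals $i$ and $j$ are idle at both endpoints of $\mathcal I$, so

$$\big|\pm\tau\bar I-G_i(0)+G_j(0)\big|\le e^V\varepsilon/u$$

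for both signs. Hence $\tau\bar Iu\le e^V\varepsilon$, and (17) follows.

For necessity in (i), put $\varepsilon=\gamma\bar I$ in (16) and let $\bar I\to0$. For sufficiency, note that $r_i\le R_{\max}<a/k_i$, and combine (7) with Theorem 1. The last claim follows from Lemma 1. ∎

The optimality of linear control is not tied to the norms in Objective 1.

**Theorem 3.** *Assume (4). For a mismatch measure $\nu$ and a norm $\|\cdot\|$ on $\mathcal H$, let $r^*$ attain*

$$\tau^*=\min_{r\in\mathbb R^n}\ \max_{\|I\|\le1}\nu\big((Z-\operatorname{diag}r)I\big).$$

*If an admissible controller has $\|V\|_\infty\le e^V$ and $\nu(\omega)\le\gamma\|I\|$ at all equilibria, then $\gamma e^V\ge\tau^*\Omega$. If $e^V>\Omega\max_ik_ir_i^*$, then (9) attains equality.*

*Proof.* The minimum exists, being a distance to a finite-dimensional subspace. Attainment follows from Theorem 1.

For the lower bound, fix $\lambda\in(0,1)$. Any interval $W$ of positive length admits a smooth step $\varphi$ from $0$ to $1$ whose derivative is supported in $\operatorname{int}W$ and satisfies $0\le\varphi'\le1/(\lambda|W|)$. Expanding $\varphi$ about $\bar\omega$ gives

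$$\nu(\varphi(\omega))\le\frac{\nu(\omega)}{\lambda|W|}+O(\nu(\omega)^2).\tag{18}$$

Take $W=[-\lambda\Omega,\lambda\Omega]$. Lemma 3 applies when $\mathcal I$ is a small enough neighborhood of $0$ in $\mathcal H$, and yields

$$\nu(ZI-G(I))\le\frac{\gamma e^V}{\lambda^2\Omega}\|I\|+O(\|I\|^2).\tag{19}$$

In particular $G(0)\in\mathbb R\mathbf 1$, so we may take $G(0)=0$. Setting $I=s(\mathbf e_i-\mathbf e_j)$ and comparing terminal $i$ with an idle terminal shows that $G_i(s)/s$ is bounded near $0$.

Let $r_i^\delta$ be the average of $G_i(s)/s$ over $\delta^2\le|s|\le\delta$ with respect to $\mathrm ds/|s|$. Along some sequence $\delta\to0$, the vectors $r^\delta$ converge to a limit $r$. The measure is invariant under scaling and reflection, and its total mass diverges. Hence, for each fixed $I$, the average of $G_i(sI_i)/s$ converges to $r_iI_i$.

Now apply (19) at $sI$, divide by $|s|$ and average. Convexity of $\nu$ gives $\tau^*\le\gamma e^V/(\lambda^2\Omega)$. Let $\lambda\to1$. ∎

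We turn to Objective 2. For $|t|\le\Omega$, let $\mathcal I_t=\{I\in\mathcal H:I+tk\in D\}$. These are the transfers that exact sharing requires at frequency $t$. Define

$$\rho(t)=\inf_G\,\sup_{I\in\mathcal I_t}\nu\big(ZI-G(I)\big),\qquad\Lambda=\frac12\int_{-\Omega}^{\Omega}\rho(t)\,\mathrm dt,\tag{20}$$

where the $G_i$ range over bounded Borel functions. Each $\rho(t)$ is the value of a static convex problem.

**Theorem 4.** *Assume (4). Let $\epsilon^*(e^V)$ be the infimum of those $\epsilon$ for which an admissible controller satisfies Objective 2. Then*

$$\lim_{e^V\to\infty}e^V\epsilon^*(e^V)=\Lambda.$$

*The limit is unchanged if a globally asymptotically stable equilibrium is required for every $d\in D$.*

**Remark 4.** Only the ratio of $e^V$ to the line resistances enters the proof. The limit therefore also describes low-resistance grids with a fixed voltage margin.

*Proof.* The infimum in (20) is monotone and positively homogeneous in the set $\mathcal I_t$. For $|t|<\Omega$ and $\lambda\in(0,1)$, we have $\lambda\mathcal I_t\subset\mathcal I_{t'}\subset\lambda^{-1}\mathcal I_t$ when $t'$ is near $t$. Also, $\mathcal I_t$ shrinks to $\{0\}$ as $|t|\to\Omega$. Hence $\rho$, extended by zero, is continuous on $\mathbb R$.

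*Lower bound.* Consider a sequence of admissible controllers with $e^V\to\infty$ and $e^V\epsilon$ bounded, so that $\epsilon\to0$. Fix $\lambda\in(0,1)$. Partition $[-\lambda\Omega,\lambda\Omega]$ into intervals $W$ shorter than $(1-\lambda)^2\Omega$, with midpoints $t_W$. For $I\in\lambda\mathcal I_{t_W}$ and $t\in W$,

$$|I_i/k_i+t|\le\lambda\Omega+(1-\lambda)\lambda\Omega+|W|<\Omega.$$

At an equilibrium, $d=I+\bar\omega k+O(\epsilon)$. Thus Lemma 3 eventually applies to each $W$, with $\mathcal I=\lambda\mathcal I_{t_W}$, $\varepsilon=O(\epsilon)$ and $\varphi$ as in (18). It gives

$$\lambda^2|W|\,\rho(t_W)\le\mu(W)\,\epsilon\,(1+o(1)).$$

Sum over $W$ and use (12). Letting $e^V\to\infty$ and then $\lambda\to1$ yields $\liminf e^V\epsilon\ge\Lambda$.

*Upper bound.* Fix $\delta>0$. For $|t|<\Omega$, take a nearly optimal $G$ on a slight dilation of $\mathcal I_t$. Average it over small translations in $\mathcal H$ with a smooth, even density. The result is separable, smooth, and bounded together with its derivatives. By convexity, its error on $\mathcal I_t$ is below $\rho(t)+\delta$. For $|t|=\Omega$, take $G=0$.

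The strict inequality persists for nearby $t$. A finite partition of unity therefore gives smooth functions $G_i(t,I_i)$, bounded together with their derivatives, such that

$$\nu\big(ZI-G(t,I)\big)\le\rho(t)+\delta\qquad(|t|\le\Omega,\ I\in\mathcal I_t).\tag{21}$$

Define $A$ by $A'=\rho+\delta$ and $A(\pm\Omega)=\pm(\Lambda+\delta\Omega)$. For large $a$, consider the law

$$V_i=aA(\omega_i)+G_i(\omega_i,I_i),\qquad\omega_i=(d_i-I_i)/k_i.\tag{22}$$

As a function of $(d_i,I_i)$, this $V_i$ has bounded derivatives, and its derivative in $I_i$ is negative and bounded away from zero. Solving for $I_i$ gives a function $\psi_i$ to which Lemma 2 applies.

At an equilibrium, $I=I^0+O(\operatorname{sp}(\omega))$, where $I^0=d-\bar\omega k\in\mathcal I_{\bar\omega}$. Since $V-ZI\in\mathbb R\mathbf 1$ and $A'\ge\delta$, (22) gives $a\delta\operatorname{sp}(\omega)=O(1+\operatorname{sp}(\omega))$. Hence $\operatorname{sp}(\omega)=O(1/a)$, and the controller is admissible by Remark 1. Expanding (22) about $\bar\omega$ and using (21), we obtain, uniformly on $D$,

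$$aA'(\bar\omega)\,\nu(\omega)=\nu\big(ZI^0-G(\bar\omega,I^0)\big)+o(1)\le A'(\bar\omega)+o(1).$$

Thus $\nu(\omega)\le(1+o(1))/a$, while $\|V\|_\infty\le a(\Lambda+\delta\Omega)+O(1)$. It follows that $\limsup e^V\epsilon^*\le\Lambda+\delta\Omega$. Let $\delta\to0$. ∎

Finally, we remove the approximation (4). Put $\theta=e^V\max_i|I_i^{\rm nom}|/k_i$.

**Theorem 5.** *Assume (3), $\theta<\Omega$, and*

$$R_{\max}k_i(\Omega+\theta)<e^V(V_i^{\rm ref}-e^V)\quad\text{for all }i.$$

*An admissible controller can satisfy Objective 1 only if $\gamma e^V\ge\tau(\Omega-\theta)$. If $\gamma e^V\ge\tau(\Omega+\theta)$, there is such a controller with a globally asymptotically stable equilibrium for every $d\in D$. Hence exact sharing is achievable if and only if the grid is electrically a star. If $I^{\rm nom}=0$, then (15) remains necessary and sufficient.*

*Proof.* For necessity, repeat the proof of (17) with $\varepsilon=\gamma\bar I$. The only change is that now $|P_l|/k_l\le\theta+O(\bar I)$. This gives $\tau(\Omega-\theta-O(\bar I))\le\gamma e^V$. Let $\bar I\to0$.

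For sufficiency, take $r$ from Lemma 1, and put

$$a=\frac{e^V}{\Omega+\theta},\qquad g_i=\frac{k_i}a+I_i^{\rm nom},\qquad w_i=V_i^{\rm ref}-\frac{k_ir_i}a.$$

Then $g_ie^V\ge k_i\Omega$ and $w_i>e^V$. With $\operatorname{sat}$ denoting saturation at $\pm e^V$, define

$$\psi_i(d_i,V_i)=\frac{d_i-g_iV_i}{w_i+\operatorname{sat}(V_i)}.$$

Its slope in $V_i$ is $-(g_iw_i+d_i)/(w_i+V_i)^2$ for $|V_i|<e^V$, and $-g_i/(w_i\pm e^V)$ outside. Both are uniformly negative on $D$, so Lemma 2 applies.

At an equilibrium, a terminal of highest voltage has $I_i\ge0$, so $V_i\le d_i/g_i\le e^V$. By symmetry, $\|V\|_\infty\le e^V$, and the saturation is inactive. Substituting $I_i=\psi_i(d_i,V_i)$ into (3) and (6) gives $a\omega_i=V_i-r_iI_i$. By (7), $\operatorname{sp}(\omega)\le(\tau/a)\operatorname{ex}(I)$. Finally,

$$\sum_id_iI_i/g_i=V^TLV+\sum_i(w_i+V_i)I_i^2/g_i.$$

This is positive unless $I=0$, in which case $d$ is a multiple of the positive vector $g$. Hence Assumption 2 holds. ∎

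## VI. Examples

The following values are computed analytically under (4). With uniform gains $K^V=K$ and $K^\omega=aK$, the controller of [2] corresponds to $r_i=-1/K$. By (10), its performance is $\gamma e^V/\Omega=R_{\max}+2/K$. The optimum in Theorem 2 is $\tau$.

| Grid | Controller of [2] as $K\to\infty$ | Optimum |
|---|---|---|
| Three-terminal test grid of [2] | $0.0018$ | $0$ |
| Ring of four lines of resistance $R$ | $R$ | $R/4$ |
| Chain of $n$ terminals, line resistance $R$ | $(n-1)R$ | $(n-3)R$ |

For the test grid of [2], the star equivalent has $r=(0.0009,\,0.0003,\,0.0009)$ p.u. With $k_i=667$, controller (9) shares the reserves exactly for any $a\ge0.61$. On the ring, $r_i=R/2$ is optimal and improves on proportional control by a factor of four. On a long chain, high-gain proportional control is already nearly optimal among all admissible controllers.

## VII. Discussion and Conclusions

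We have determined the steady-state cost of sharing frequency reserves without communication, within the class of admissible controllers. In the linearized model with a sufficient voltage margin, the optimal trade-off is $\gamma e^V=\tau\Omega$. One additional filter state per converter attains it, and neither nonlinearity nor further dynamics can improve it. The cost vanishes precisely on grids that are electrically stars.

The lower bounds count every equilibrium, stable or not. They do not cover time-varying or switched protocols, or schemes that meet the objective only from selected initial states, so signalling as in [8], [9] is not excluded. Nor do they cover measurements of individual line currents, which reveal neighboring voltages.

The optimal tuning requires the line resistances, and the observer (11) also requires the local inertia. By Theorem 1, controller (9) keeps its stability and its voltage bound after any line outage that leaves the grid connected, although it may lose optimality. The optimal trade-off over a prescribed set of outages remains open.

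## References

[1] J. Dai, Y. Phulpin, A. Sarlette and D. Ernst. Voltage control in an HVDC system to share primary frequency reserves between non-synchronous areas. *Power Systems Computation Conference*, 2011.

[2] M. Andreasson, R. Wiget, D. V. Dimarogonas, K. H. Johansson and G. Andersson. Distributed primary frequency control through multi-terminal HVDC transmission systems. arXiv:1409.8013, 2014.

[3] M. Andreasson, R. Wiget, D. V. Dimarogonas, K. H. Johansson and G. Andersson. Distributed frequency control through MTDC transmission systems. arXiv:1507.01958, 2015.

[4] J. D. Watson and I. Lestas. Frequency and voltage regulation in hybrid AC/DC networks. arXiv:1812.10189, 2018.

[5] M. Andreasson and N. Li. Dynamical decentralized voltage control of multi-terminal HVDC grids. arXiv:1512.03838, 2015.

[6] H. Mahmood and M. A. Elizondo. Grid-forming AC/DC converters for meshed DC networks via dual-measurement frequency droop. arXiv:2610.35709, 2026.

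[7] F. Li, Z. Lin, J. Wu and W. Li. Virtual negative cable resistance for power sharing accuracy enhancement in DC microgrids. Conference paper, 2019.

[8] S. Peyghami, P. Davari, H. Mokhtari and F. Blaabjerg. Decentralized droop control in DC microgrids based on a frequency injection approach. *IEEE Trans. Smart Grid*, 10(6):6782–6791, 2019.

[9] M. Angjelichinoski, C. Stefanovic and P. Popovski. Modemless multiple access communications over powerlines for DC microgrid control. arXiv:1609.04216, 2016.

[10] H. S. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 6(1):131–147, 1968.

[11] K. Mount and S. Reiter. The informational size of message spaces. *J. Economic Theory*, 8(2):161–192, 1974.

[12] M. J. Fischer, N. A. Lynch and M. Merritt. Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1:26–39, 1986.

[13] F. Dörfler and F. Bullo. Kron reduction of graphs with applications to electrical networks. *IEEE Trans. Circuits Syst. I*, 60(1):150–163, 2013.

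[14] K. Deimling. *Nonlinear Functional Analysis*. Springer, 1985.

[15] Y. Lin, E. D. Sontag and Y. Wang. A smooth converse Lyapunov theorem for robust stability. *SIAM J. Control Optim.*, 34(1):124–160, 1996.

[16] H. Amann. A note on degree theory for gradient mappings. *Proc. Amer. Math. Soc.*, 85(4):591–595, 1982.
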